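# How Many Points Must LS-Outlier Discard?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LS-Outlier algorithm of Gupta, Kumar, Lu, Moseley, and Vassilvitskii approximates $k$-means with $z$ outliers within a constant factor. It does so by discarding up to $O(\frac{k}{\epsilon}z\log(n\Delta))$ of the $n$ points, where $\Delta$ is the aspect ratio and $\epsilon$ sets the improvement threshold. Its authors asked whether the gap between this number and $z$ can be closed.

We show that their bound is attained in high-dimensional Euclidean space, from every initial solution. We then determine how much a different stopping rule can save. For fixed $\epsilon$, capping the number of rounds keeps a constant approximation ratio in every metric and reduces the number of discarded points to
$$O\Big(z\Big(k+\frac{\log (n\Delta)}{\log\log (n\Delta)}\Big)\Big).$$
We prove a matching lower bound for every stopping rule. It holds on the real line, for runs started at an optimal outlier-free solution, when $k\ge2$ and $z$ lies between $k+\log(n\Delta)/\log\log(n\Delta)$ and a small power of $n\Delta$.

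## 1. INTRODUCTION

A few distant points can change the optimal $k$-means clustering of a data set completely. A common remedy is to cluster the data, delete the points that fit worst, and cluster again. The deletions are permanent and are guided by centers that the noise has already influenced, so good points are lost along with the bad ones. This paper asks how many.

**Clustering with outliers.** In $k$-means with outliers, one chooses $k$ centers and $z$ points to ignore, and pays the squared distance from every other point to its nearest center. Gupta, Kumar, Lu, Moseley, and Vassilvitskii [6] turned the remedy above into an algorithm with a guarantee. Their algorithm, LS-Outlier, alternates ordinary local search with a move that swaps one center and deletes the $z$ farthest remaining points. It is a constant-factor approximation and discards $O(\frac{k}{\epsilon}z\log(n\Delta))$ points. In their experiments it discarded fewer than $2z$ points on average, and they left open whether the gap in the guarantee can be closed.

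Wang et al. [12] later improved the approximation ratio of this method, with the same bound on the discarded points. We know of no better upper bound for the method and of no lower bound. The locality gaps of Friggstad et al. [3] do not supply one, since they concern local search with exactly $z$ outliers, chosen afresh after every swap.

**Our contributions.** Write $\ell(x)=\log_2x/\log_2\log_2x$ for $x\ge16$, and $\ell(x)=2$ for smaller $x$. We prove three results.

- **The bound of [6] is tight for the algorithm as published.** On a Euclidean instance with $n=\Omega(\frac{k}{\epsilon}z\log(n\Delta))$, it discards all but at most $k$ points, from any start.
- **Stopping early turns the product into a sum.** In any metric and from any start, the cost is within a constant factor of optimal after $O(k+\ell(n\Delta))$ rounds. A cap on the rounds therefore reduces the number of discarded points to $O(z(k/\epsilon+\ell(n\Delta)))$, with no loss in the approximation guarantee.
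- **No stopping rule does better.** For $k\ge 2$ and $k+\ell(n\Delta)\le z\le(n\Delta)^{c}$, with $c$ a small constant, there are instances on the line that force $\Omega(z(k+\ell(n\Delta)))$ discards. The run starts from an optimal outlier-free solution, and its cost stays polynomially far from optimal until then. An exact inner solver, larger batches, and swaps of any constant size below $k$ do not help.

For fixed $\epsilon$, the last two results match in this range of $z$. In particular, even with two centers the dependence on the aspect ratio cannot be removed, although it is smaller than logarithmic. These are statements about the method of [6]. Algorithms built on other principles discard fewer points, as we discuss in Section 6.

The term $\ell(n\Delta)$ comes from feedback between the centers and the deletions. Noise pulls each center away from its cluster. The cluster's own points then look farther away than most of the noise and are deleted in its place, and the surviving noise pulls again at a smaller scale. Most of our work goes into showing that, apart from $O(k)$ rounds, no instance can delay the algorithm for longer than this.

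## 2. BACKGROUND

### 2.1 Notation

Let $U$ be a set of $n$ points in a metric $d$, with minimum distance $1$ and maximum distance $\Delta$. Centers are chosen from $U$. For $S,V\subseteq U$ let
$$cost(S;V)=\sum_{x\in V}d(x,S)^2 .$$
For integers $k,z\ge1$, let OPT be the minimum of $cost(S;U\setminus X)$ over $|S|=k$ and $|X|=z$. As in [6], we assume $n>k+z$, so that $\mathrm{OPT}\ge1$. We write $S-s+u$ for $(S\setminus\{s\})\cup\{u\}$. Each point is *served* by one nearest center. All ties are broken arbitrarily.

### 2.2 The local search algorithm

LS-Outlier has a parameter $0<\epsilon\le1/6$. It starts from arbitrary centers $C_0$ and discards the $z$ points farthest from them, leaving a set $U_1$. *Round* $t=1,2,\dots$ has two steps.

1. *Recluster.* Starting from $C_{t-1}$, repeatedly apply the best improving swap of a center with a point of $U_t$. Stop once a step gains at most an $\epsilon/k$ fraction of the cost on $U_t$. Call the result $S_t$.
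2. *Swap and trim.* Consider $S_t$ and all sets $S_t-s+u$ with $s\in S_t$ and $u\in U\setminus S_t$. Evaluate each on $U_t$ after removing the $z$ points of $U_t$ farthest from it. Let $C_t$ be the best set and let $U_{t+1}$ be the points that it keeps.

Step 2 is accepted only if it gains more than an $\epsilon/k$ fraction of the cost. If it is rejected, the algorithm returns to Step 1 when that step gained more than such a fraction, and halts otherwise. We count only accepted moves as rounds, and treat consecutive executions of Step 1 as one. We write $Z$ for the set of points discarded so far.

In Step 2 we follow the text of [6, Section 3.1], which takes the farthest points among those not yet discarded. The pseudocode there omits this restriction in the swap line.

We will use the reassignment argument of Kanungo et al. [10] and Gupta and Tangwongsan [5]. Let $s(o)$ be the center of $S$ nearest to $o$. Then $d(x,s(o))\le 2d(x,o)+d(x,S)$ for every $x$, so sending $x$ to $s(o)$ raises its cost by at most
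$$4d(x,o)^2+4d(x,o)\,d(x,S).\tag{1}$$
The next fact is the usual consequence. We include the proof to fix a constant.

FACT 1. *Let $|S|=k$, $1\le |O|\le k$, and $X\subseteq V$. Suppose that $cost(S-s+o;V\setminus X)\ge(1-\frac\epsilon k)\,cost(S;V)$ for all $s\in S$ and $o\in O$. Then $cost(S;V)\le113\,cost(O;V\setminus X)$.*

PROOF. Put $F=cost(S;V)$, $Q=cost(S;V\setminus X)$, and $P=cost(O;V\setminus X)$. Pad $O$ to $k$ centers with copies that serve no points. As in [5, 10], there are $k$ pairs $(s,o)$ that use each $o$ once and each $s$ at most twice, with $s\ne s(o')$ for all $o'\neq o$.

For each pair, send the cluster of $o$ to $o$ and reassign the other points of $s$ using (1). Summing over the pairs and applying Cauchy–Schwarz gives
$$k(F-Q)-\epsilon F\le P-Q+8P+8\sqrt{PQ}.$$
Since $Q\le F$, we get $\frac56F\le9P+8\sqrt{PF}$, and so $F\le113P$. □

Take $O$ and $X$ from an optimal solution. Fact 1 then shows that LS-Outlier can halt only at cost at most $113\cdot\mathrm{OPT}$.

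## 3. THE BOUNDS

We state the results here. The lower bounds are proved in Section 4 and the upper bound in Section 5.

### 3.1 The original stopping rule

THEOREM 1. *For all $k,z\ge1$, all $0<\epsilon\le1/6$, and every integer $L\ge\log_2(kz/\epsilon)$, there is an instance in $\mathbb R^{n-1}$ with $n=\Theta(\frac k\epsilon zL)$ and $\log(n\Delta)=\Theta(L)$ on which LS-Outlier discards at least $n-k$ points, whatever its initial centers are.*

### 3.2 Arbitrary stopping rules

The second lower bound applies to a larger family of algorithms. A *$p$-swap run* follows Section 2.2 with these freedoms.

- Step 1 is any sequence of best improving swaps, of any sizes. With swaps of size $k$, it is an exact solver.
- Each discard, including the first, may remove any number $z'\ge z$ of farthest points.
- Step 2 makes the best move for the chosen $z'$ among swaps of at most $p$ centers.
- The run may stop at any time, even with knowledge of OPT.

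Every run of LS-Outlier is a $1$-swap run. Call a set $C$ of centers *$(\alpha,B)$-bad* if $cost(C;U\setminus X)>\alpha\cdot \mathrm{OPT}$ for every $X$ with $|X|\le B$. Such centers cannot be repaired by choosing the outliers again.

THEOREM 2. *For every $p\ge1$ there is a $c>0$ such that the following holds for all sufficiently large $N$. Let $k>p$ and $k+\ell(N)\le z\le N^c$, and put $B=cz(k+\ell(N))$. There is an instance on the line with $n\Delta\le N$ such that, in every $p$-swap run started at an optimal outlier-free $k$-means solution, the centers are $(N^c,B)$-bad as long as $|Z|\le B$.*

Some condition on the start is needed, since a run that starts at the optimal centers for $z$ outliers can stop at once.

### 3.3 Stopping early

Our main technical result matches Theorem 2.

THEOREM 3. *There are absolute constants $\beta,\delta>0$ with the following property. In any metric and from any initial centers, if LS-Outlier completes $T\ge\beta(k+\ell(n\Delta))$ rounds, then $cost(S_{T+1};U_{T+1})<\mathrm{OPT}/\delta$.*

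The proof also works when Step 1 is replaced by any $\gamma$-approximation for $k$-means that never raises the cost. The constants then depend on $\gamma$. They are large, and we have not tried to reduce them.

COROLLARY 4. *Stop LS-Outlier after $\lceil\beta(k+\ell(n\Delta))\rceil+\lceil\frac k\epsilon\ln\frac1\delta\rceil$ rounds if it has not halted before. Then it discards $O(z(k/\epsilon+\ell(n\Delta)))$ points. Its output either equals that of the original algorithm or has cost at most OPT. In particular, it is a $113$-approximation.*

PROOF. If the cap is reached, Theorem 3 applies after the first $\lceil\beta(k+\ell(n\Delta))\rceil$ rounds. Each later round multiplies the cost by at most $1-\epsilon/k$, so together these rounds multiply it by at most $\delta$. □

The cap can be computed without knowing OPT.

## 4. HARD INSTANCES

### 4.1 An instance on which almost everything is discarded

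PROOF OF THEOREM 1. Let $h=\lfloor kz/(2\epsilon)\rfloor\ge3kz$. The instance consists of the origin and $hL$ mutually orthogonal vectors, with $h$ vectors of norm $2^j$ for each $j=0,\dots,L-1$. Thus $n=hL+1$ and $2^{L-1}\le\Delta\le2^L$.

Let $S$ be any $k$ centers and let $V$ be any set with $cost(S;V)>0$. We show that Step 2 is accepted from this state.

If $0\in S$, put $S'=S$. Otherwise let $s$ be a center of least norm and put $S'=S-s+0$. In the second case, every $x\in V\setminus S$ has $d(x,S)^2=\|x\|^2+\|s\|^2$. There is at least one such $x$, so
$$cost(S';V)\le\|s\|^2+\sum_{x\in V\setminus S}\|x\|^2\le cost(S;V).$$

Under $S'$, each non-center $x$ costs exactly $\|x\|^2$. List these costs as $v_1\ge v_2\ge\cdots$, padded with zeros. Since $v_{i+h}\le v_i/4$, the first $h$ terms carry at least $3/4$ of the sum. The first $z$ terms therefore carry a fraction at least $3z/(4h)>\epsilon/k$, and the move is accepted.

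The algorithm can thus halt only at cost zero, when at most $k$ points remain. □

### 4.2 Centers held by distant points

The term $k$ comes from the familiar fact that an isolated point can occupy a center.

LEMMA 5. *Let $k>p$, $z\ge k-1$, and $B=(k-1)z/p$, and let $\alpha\ge1$ be an integer. There is an instance on the line with $n\Delta\le(\alpha kz)^{O(1)}$ on which every $p$-swap run started at an optimal outlier-free solution has $(\alpha,B)$-bad centers while $|Z|\le B$.*

PROOF. Put $m=2kz$, $D=2\alpha km^2$, and $D'=4k^2mD$. Take $k$ *cores* $\{iD+1,\dots,iD+m\}$, for $1\le i\le k$, and the $k-1$ *singletons* $D',2D',\dots,(k-1)D'$. Discarding the singletons shows that $\mathrm{OPT}\le km^3$.

Choosing all singletons and one core point as centers costs at most $km(kD)^2<(D'/2)^2$. The cost of the run never exceeds this. Each singleton is at distance at least $D'/2$ from every other point, so every remaining singleton is a center at all times.

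While $|Z|\le B$, more than $k$ points remain, so no point at distance zero from the centers has been discarded. The first discard therefore removes no singleton, and each round removes at most $p$.

At most $(k-1)/p-1$ rounds have been completed, so some singleton is still a center. Some core then contains no center. Each of its $m>B$ points costs at least $(D-m)^2>\alpha\cdot \mathrm{OPT}$. □

### 4.3 Clusters that shield their noise

LEMMA 6. *Let $k>p$, let $T,\alpha\ge1$ be integers, let $z\ge(p+1)(2T+4)$, and put $B=(T+1)z$. There is an instance on the line with $n\Delta\le(\alpha kz)^{O(1)}(2pT)^{O(T)}$ on which every $p$-swap run started at an optimal outlier-free solution has $(\alpha,B)$-bad centers while $|Z|\le B$.*

PROOF. Put
$$L=2T+4,\quad u=\Big\lfloor\frac z{(p+1)L}\Big\rfloor,\quad m=(T+2)z,\quad\theta=\Big\lceil\frac{4m}u\Big\rceil,\quad x_j=2\alpha km^2\theta^j .$$
Note that $\theta=O(pT^2)$.

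The instance has $k$ *blocks*, which we describe in local coordinates. Each block has a *core* $\{-m+1,\dots,0\}$. In addition, $p+1$ of the blocks have a *tail*, made of the *levels* $\{x_j,\dots,x_j+u-1\}$ for $1\le j\le L$. Every block has diameter at most $2x_L$. We place the origins of the blocks at consecutive multiples of $4nx_L$, which gives the stated bound on $n\Delta$. The tails contain at most $z$ points in total, so $\mathrm{OPT}\le km^3$.

Consider the run while $|Z|\le B$. No core is exhausted, because $m>B$. A solution with one center per block costs at most $n(2x_L)^2$, and a block without a center would cost more. Hence every block always has exactly one center. We need two observations.

**(a)** *Suppose that levels $1,\dots,j$ of a block remain in full, where $j\ge2$. Then a best center for its remaining points, among any candidates that include $x_{j-1}$, is at position at least $x_{j-1}$.*

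At most $2m$ points remain in the block, so their mean is at least
$$\frac{ux_j-m^2}{2m}\ge\frac{ux_j}{4m}\ge x_{j-1}.$$
The cost of a center increases strictly with its distance from the mean. This proves (a).

**(b)** *Suppose that some block has its center at position at least $x_{j-1}$ when a discard is made, where $j\ge3$. Then this discard removes no point on levels $1,\dots,j-2$ of any tail.*

Let $y$ be such a point and let $s$ be the center of its block. If $y\le s$, all core points of that block are strictly farther from the centers than $y$ is. If $y>s$, then $y-s<x_{j-2}+u+m\le x_{j-1}$, so all core points of the block in the hypothesis are strictly farther. In both cases, discarding $y$ would exhaust a core. This proves (b).

Let $I(j)$ be the statement that, in every block with a tail, levels $1,\dots,j$ remain in full and the center is at position at least $x_{j-1}$. By (a), the initial solution satisfies $I(L)$. By (b), $I(L-2)$ holds after the first discard.

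Step 1 preserves $I(j)$ for $j\ge2$. Indeed, a best swap puts each center that it changes at a best candidate in that block, so (a) applies.

Now suppose that $I(j)$ holds before Step 2, with $j\ge4$. At least one of the $p+1$ blocks with tails keeps its center. By (b), levels $1,\dots,j-2$ survive in every tail. The move minimizes the cost jointly over the swap and the discarded set, so each changed center is best for the points that its block keeps. By (a), such a center is at position at least $x_{j-3}$. Thus $I(j-2)$ holds after the move.

At most $T$ rounds are completed while $|Z|\le B$, so $I(2)$ holds throughout. Each of the $m>B$ core points of a block with a tail then costs at least $x_1^2>\alpha\cdot \mathrm{OPT}$. □

PROOF OF THEOREM 2. Let $\alpha=\lceil N^c\rceil$. If $k\ge\ell(N)$, use Lemma 5, whose budget is at least $z(k+\ell(N))/(4p)$. Otherwise use Lemma 6 with $T=\lfloor c'\ell(N)\rfloor$, whose budget is at least $c'z(k+\ell(N))/2$.

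Choose $c'=c'(p)$ small enough that, for large $N$, the factor $(2pT)^{O(T)}$ is at most $\sqrt N$ and $(p+1)(2T+4)\le\ell(N)\le z$. Since $k\le z\le N^c$, we can then choose $c\le\min\{c'/2,1/(4p)\}$ small enough that the factor $(\alpha kz)^{O(1)}$ is at most $\sqrt N$. □

## 5. ANALYSIS OF THE NUMBER OF ROUNDS

We now prove Theorem 3. The usual analysis guarantees only that a round gains an $\Omega(1/k)$ fraction of the cost. We show that progress can be slow only when many optimal clusters need to be separated at the current scale of the cost, and we bound the total number of such separations. We then show that a typical round of a long run, with $T$ rounds in all, divides the cost by $\Omega(\sqrt T)$.

### 5.1 Local optimality

Write $F_t=cost(S_t;U_t)$. We use only the following properties of the algorithm.

PROPOSITION 7. *The following hold with $\gamma=452$.*

*(i) $F_t\le\gamma\cdot cost(S;U_t)$ for every $S\subseteq U$ with $1\le|S|\le k$.*

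*(ii) $F_{t+1}\le cost(C_t;U_{t+1})\le cost(S;U_t\setminus X)$ whenever $|X|\le z$ and $S$ is $S_t$ or $S_t-s+u$, with $s\in S_t$ and $u\in U$.*

*(iii) Every point discarded in round $t$ is at least as far from $C_t$ as every point of $U_{t+1}$.*

PROOF. For (i), move each center of $S$ to its nearest point of $U_t$. This multiplies the cost by at most $4$. Now apply Fact 1, with $X=\emptyset$, to the centers held just before the last iteration of Step 1. They cost at least $F_t$. Parts (ii) and (iii) follow from the definition of a round. If $u\in S_t$, then $S_t-s+u\subseteq S_t$, so this case of (ii) follows from the case $S=S_t$. □

Fix the constants
$$\delta=(2400\gamma)^{-2},\qquad K=2304,\qquad A=2+\ln(K/\delta).$$
For the rest of the section, **assume that $T$ rounds are completed and that $F_{T+1}\ge \mathrm{OPT}/\delta$**. Our task is to bound $T$. Each round discards exactly $z$ points, and $\mathrm{OPT}\le\delta F_t$ for all $t\le T+1$. Let $\eta_t=1-F_{t+1}/F_t$ be the relative gain in round $t$.

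We associate round $t$ with the range of costs from $\delta F_{t+1}$ to $KF_t$. The next lemma limits how much a monotone quantity can change across these ranges. We will use it three times.

LEMMA 8. *Let $H_t(y)\in[0,h]$ be nondecreasing in $t\in\{1,\dots,T+1\}$ and nonincreasing in $y\ge0$. Put*
$$\partial_tH=H_{t+1}(\delta F_{t+1})-H_t(KF_t)\ge0.$$
*Then $\sum_{t=1}^T\eta_t\,\partial_tH\le Ah$.*

PROOF. Give round $t$ the open interval from $H_t(KF_t)$ to $H_{t+1}(\delta F_{t+1})$. It suffices to show that the rounds whose intervals contain a given value $v$ satisfy $\sum\eta_t\le A$. Integrating over $v\in[0,h]$ then proves the lemma.

The claim is clear if there is at most one such round. Otherwise let $t<t'$ be the first and the last. Then
$$H_{t'}(KF_{t'})<v<H_{t+1}(\delta F_{t+1})\le H_{t'}(\delta F_{t+1}),$$
so $KF_{t'}>\delta F_{t+1}$. The rounds strictly between $t$ and $t'$ contribute at most $\ln(F_{t+1}/F_{t'})\le\ln(K/\delta)$. Rounds $t$ and $t'$ contribute at most $2$. □

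### 5.2 Groupings and their price

Fix an optimal solution with centers $O=\{o_1,\dots,o_k\}$, clusters $P_1,\dots,P_k$, and outliers $Z^*$. We call the points of $Z^*$ *noise* and the other points *inliers*. Let $w_i(t)$ be $|P_i\cap U_t|$ rounded up to a power of two, or $0$ if this set is empty. Put
$$\varphi(m)=\min\{1,\sqrt{m/z}\}.$$
This function is nondecreasing and subadditive, and $\varphi(m)\ge m/z$ for $m\le z$.

DEFINITION 9 (GROUPING). *A* grouping *is a map $b:\{1,\dots,k\}\to O$. At time $t$, the* mass *of $o\in O$ is $m_o=\sum_{b(i)=o}w_i(t)$. The* error *of $b$ is $\sum_iw_i(t)\,d(o_i,b(i))^2$, and its* price *is $\sum_o\varphi(m_o)$. Let $M_t(y)$ be the least price of a grouping whose error is at most $y$.*

The grouping $b(i)=o_i$ shows that $M_t(y)\le k$. The price counts centers, with a discount for light groups. We need the discount because the algorithm erodes the clusters as it runs, and the weight of a light cluster can halve many times.

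Let $\lambda_t$ be the sum of $\varphi(w_i(t))$ over all $i$ with $w_i(t+1)\ne w_i(t)$, and let $\Lambda=\sum_{t\le T}\lambda_t$.

LEMMA 10. *For all $y\ge 0$ we have $M_t(y)\le M_{t+1}(y)+\lambda_t$. For every power of two $W\ge2$,*
$$\Lambda\le(5+\log_2W)k+2T/W.$$

PROOF. Take a grouping that attains $M_{t+1}(y)$, and reset $b(i)=o_i$ for each $i$ whose weight changes in round $t$. At time $t$, the new grouping has error at most $y$. By subadditivity, its price is at most $M_{t+1}(y)+\lambda_t$.

For the second claim, each $w_i$ leaves each power of two at most once. For a fixed $i$, the powers up to $z$ contribute at most $1/(1-2^{-1/2})<4$ to $\Lambda$. The powers in $(z,Wz]$ contribute at most $\log_2W$.

Suppose that $w_i$ leaves $j_i\ge1$ powers above $Wz$, the largest being $q$ and the smallest $q'$. The cluster then shrinks from more than $q/2$ points to at most $q'/2$, so it loses at least $(j_i-1)Wz/2$ points. Only $Tz$ points are discarded in the $T$ rounds. Hence $\sum_ij_i\le k+2T/W$. □

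By Lemma 10, the function $H_t(y)=M_t(y)+\sum_{r<t}\lambda_r$ satisfies the hypothesis of Lemma 8. Define $a_t=\partial_tH$. Then
$$\sum_{t=1}^T\eta_ta_t\le A(k+\Lambda).\tag2$$
The monotonicity of $H$ also gives
$$M_\tau(\delta F_\tau)-M_\tau(KF_t)\le a_t\qquad\text{for }\tau\in\{t,t+1\}.\tag3$$

**Relocating the centers.** Both of our progress lemmas compare the algorithm with a solution built as follows. Fix a round $t$, a time $\tau\in\{t,t+1\}$, a set $S$ of $k$ centers with $cost(S;U_\tau)\le F_t$, and a radius $\rho\ge 0$.

Take a grouping $b$ that attains $M_\tau(\delta F_\tau)$. The *group* of $o$ is $G_o=\bigcup_{b(i)=o}(P_i\cap U_\tau)$, so that $|G_o|\le m_o\le2|G_o|$. Let $O^+$ be the set of $o$ with $m_o>0$. The inequality $(x+y)^2\le2x^2+2y^2$ gives
$$E:=\sum_ocost(\{o\};G_o)\le2\,\mathrm{OPT}+2\delta F_\tau\le4\delta F_\tau .\tag4$$
Let $s(o)$ be the center of $S$ nearest to $o$, and let $d_o=d(o,S)$. The same inequality gives
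$$m_od_o^2\le4\big(cost(\{o\};G_o)+cost(S;G_o)\big).\tag5$$

Call $o\in O^+$ *near* if $d_o\le2\rho$. For $s\in S$, let $O_s$ be the set of near $o$ with $s(o)=s$, and let $m(s)$ be their total mass. For $o\in O_s$, put
$$e_o=\min\{m_o,\ m(s)-m_o\}.$$
Sums involving $e_o$ range over the near $o$. If $O_s\ne\emptyset$, let $c(s)\in O_s$ minimize $\sum_{o\in O_s}m_o\,d(o,c(s))^2$. Let $J$ be the sum of these minima.

A *relocation* of $S$ moves each $s$ with $O_s\neq\emptyset$ to $c(s)$, and moves each other center to some point of $U$ within distance $2\rho$. Thus no center moves by more than $2\rho$.

LEMMA 11. *In this setting, the following hold.*

*(a) $J\le4\sum_oe_od_o^2$. If every $O_s$ has diameter at most $\sigma$, then also $J\le\sigma^2\sum_oe_o$.*

*(b) $\sum_o\varphi(e_o)\le4a_t$.*

*(c) Under any relocation, the inliers of $U_\tau$ that lie within $\rho$ of $S$ cost at most $9E+2J$ in total.*

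PROOF. (a) Choose $o'\in O_s$ with probability $m_{o'}/m(s)$. Averaging shows that the contribution of $s$ to $J$ is at most
$$\frac1{m(s)}\sum_{o,o'\in O_s,\ o\ne o'}m_om_{o'}\,d(o,o')^2 .$$
Bound $d(o,o')^2$ either by $2d_o^2+2d_{o'}^2$ or by $\sigma^2$, and use $m_o(m(s)-m_o)/m(s)\le e_o$.

(b) For each $s$, merge the groups of $O_s$ into one group at $c(s)$. By (a) and (5), the new grouping has error at most
$$2\delta F_\tau+2J\le2\delta F_\tau+32(E+F_t)\le KF_t .$$
By (3), the merging lowers the price by at most $a_t$.

Let $m_1\ge m_2\ge\cdots$ be the masses in a nonempty $O_s$, and put $R_s=\sum_{i\ge2}\varphi(m_i)$. We claim that $\varphi(m(s))\le\varphi(m_1)+R_s/2$. This is clear if $m_1\ge z$. Otherwise it follows from
$$\sqrt{m(s)}\le\sqrt{m_1}+\sum_{i\ge2}\frac{m_i}{2\sqrt{m_1}}\le\sqrt{m_1}+\frac12\sum_{i\ge2}\sqrt{m_i}.$$
The merge at $s$ therefore lowers the price by at least $R_s/2$, and so $\sum_sR_s\le2a_t$. By subadditivity, the heaviest member of $O_s$ has $\varphi(e_o)\le R_s$. The other members contribute at most $R_s$ together. This proves (b).

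(c) Let $x\in G_o$ lie within $\rho$ of $S$. If $o$ is near, the new cost of $x$ is at most $2d(x,o)^2+2d(o,c(s(o)))^2$. Otherwise $d(x,o)\ge d_o-\rho>\rho$. Since $x$ is within $3\rho$ of the relocated centers, its new cost is then at most $9d(x,o)^2$. Summing over $x$ proves (c). □

### 5.3 Bounding the gain of a round

A round can have a small gain only if $a_t$ is large.

LEMMA 12. *Every round satisfies $\eta_t(1+a_t)\ge1/(256\gamma)$.*

PROOF. Put $F=F_t$ and $g=\eta_tF$. Use the setting of Lemma 11 with $\tau=t$, $S=S_t$, and $\rho=\sqrt{g/z}$.

By Proposition 7(ii), any set of at most $z$ points of $U_t$ costs at most $g$ under $S$. After a relocation, it costs at most $2g+8z\rho^2=10g$. This applies to the remaining noise. It also applies to the points farther than $\rho$ from $S$, since there are fewer than $z$ of them. Proposition 7(i) and Lemma 11 now give
$$F/\gamma\le20g+9E+8\sum_oe_od_o^2 .\tag6$$

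If $e_o\le z$, then $e_od_o^2\le4ge_o/z\le4g\,\varphi(e_o)$. It remains to handle the set $Q$ of near $o$ with $e_o>z$.

Each $o\in Q$ shares $s(o)$ with another member of $O^+$. A center that equals $s(o)$ for $q\ge1$ members of $Q$ therefore does so for at least $\max\{2,q\}\ge1+q/2$ members of $O^+$. Since $|O^+|\le k=|S|$, at least $|Q|/2$ centers of $S$ are not of the form $s(o)$ for any $o\in O^+$. Assign such a center $f(o)$ to each $o\in Q$, using each center at most twice.

For $o\in Q$, consider the move that swaps $f(o)$ for $o$ and discards the remaining noise. Send $G_o$ to $o$. Send every other inlier served by $f(o)$ to $s(o')$, where $G_{o'}$ is its group. By Proposition 7(ii), this move gains at most $g$. Sum this inequality over $Q$, and bound the reassignment costs by (1) and Cauchy–Schwarz. We obtain
$$\sum_{o\in Q}cost(S;G_o)\le g|Q|+E+2\big(4E+4\sqrt{EF}\big).$$
By (5), it follows that $\sum_{o\in Q}e_od_o^2\le4g|Q|+40E+32\sqrt{EF}$.

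We have $\varphi(e_o)=1$ on $Q$, and $E\le F$. Combining the two cases with Lemma 11(b) gives
$$\sum_oe_od_o^2\le16ga_t+72\sqrt{EF}.$$
Substitute this in (6), and use $\sqrt{EF}\le2\sqrt\delta F$ from (4). The result is
$$1/\gamma\le\eta_t(20+128a_t)+1170\sqrt\delta .$$
The last term is at most $1/(2\gamma)$, and the lemma follows. □

### 5.4 Regular rounds

Lemma 12 gives constant-factor progress whenever $a_t$ is small. To match Theorem 2, we need much more than this in a typical round. For round $t$, define the radii
$$\sigma_t=\sqrt{\delta F_{t+1}/z},\qquad\rho_t=8\sqrt{F_t/z}.$$
Then $\sigma_t\le\rho_t$ and $\sqrt{KF_t/z}=6\rho_t$.

For $x\in Z^*$, let $\nu_x(r)\in[1,z]$ be the number of points of $Z^*$, discarded or not, within distance $r$ of $x$. Put $L=\lceil2\log_2T\rceil$. With $r=\sqrt{y/z}$, define
$$h_x(y)=\min\Big\{L,\Big\lfloor\log_2\frac z{\nu_x(r)}\Big\rfloor\Big\}+\mathbf 1[d(x,O)>r].$$
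Both terms are integers and are nonincreasing in $y$. Call $x$ *critical* in round $t$ if $h_x(\delta F_{t+1})>h_x(KF_t)$. If $x$ is not critical, then neither term changes between these two arguments, and so
$$d(x,O)\le6\rho_t\ \Longrightarrow\ d(x,O)\le\sigma_t,\tag7$$
$$\nu_x(6\rho_t)>z2^{-L}\ \Longrightarrow\ \nu_x(\sigma_t)>\tfrac12\nu_x(6\rho_t).\tag8$$

DEFINITION 13 (REGULAR ROUND). *Round $t$ is* regular *if*

1. *$a_t<1/4$;*
2. *every point of $U_{t+1}$ is within $\rho_t$ of $C_t$;*
3. *no two points of $O$ are at a distance in $(\sigma_t,4\rho_t]$; and*
4. *at most $z/\sqrt T$ noise points are critical.*

LEMMA 14. *The number of rounds that are not regular is at most*
$$1280\gamma A(k+\Lambda)+4k+320\gamma A\big(k+(L+1)\sqrt T\big).$$

PROOF. *Condition 1.* If $a_t\ge1/4$, Lemma 12 gives $\eta_ta_t\ge1/(1280\gamma)$. By (2), there are at most $1280\gamma A(k+\Lambda)$ such rounds. Every other round has $\eta_t\ge1/(320\gamma)$, and we count only those rounds from now on.

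*Condition 2.* If it fails, Proposition 7(iii) shows that all $z$ discarded points are farther than $\rho_t$ from $C_t$. At most $4\,\mathrm{OPT}/\rho_t^2\le z/16$ inliers are at distance $\rho_t/2$ or more from their optimal centers.

Suppose that some other inlier is discarded, say from $P_i$. Then $d(o_i,C_t)>\rho_t/2$, so
$$|P_i\cap U_{t+1}|\cdot\rho_t^2/4\le2\,\mathrm{OPT}+2\,cost(C_t;U_{t+1})\le4F_t .$$
Hence $|P_i\cap U_{t+1}|\le z/4$ and $|P_i\cap U_t|\le2z$.

The round thus discards at least $15z/16$ points that are either noise or among the last $2z$ points of their cluster. The whole run discards at most $(2k+1)z$ such points. So Condition 2 fails at most $4k$ times.

*Condition 3.* Let $\pi(y)\le k$ be the least number of parts in a partition of $O$ into sets of diameter at most $\sqrt{y/z}$. Suppose that two points of $O$ are at a distance in $(\sigma_t,4\rho_t]$. They lie in different parts of an optimal partition for diameter $\sigma_t$, and the union of these two parts has diameter at most $6\rho_t$. Hence $\partial_t\pi\ge1$. By Lemma 8, this happens in at most $320\gamma Ak$ of the rounds that we count.

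*Condition 4.* Apply Lemma 8 to $\sum_{x\in Z^*}h_x$, which takes values in $[0,(L+1)z]$. When the condition fails, $\partial_t$ of this sum exceeds $z/\sqrt T$. This happens in at most $320\gamma A(L+1)\sqrt T$ of the rounds that we count. □

LEMMA 15. *If $T\ge k$ and round $t$ is regular, then $F_{t+1}\le2304\gamma F_t/\sqrt T$.*

PROOF. Write $\rho=\rho_t$ and $\sigma=\sigma_t$. Use the setting of Lemma 11 with $\tau=t+1$ and $S=C_t$. We specify a relocation $S'$ as follows. A center $s$ with $O_s=\emptyset$ moves to a non-critical noise point of $U_{t+1}$ that it serves, and stays in place if there is none. By Condition 2, this is a valid relocation, and every point of $U_{t+1}$ is within $3\rho$ of $S'$.

*Inliers.* Each $O_s$ has diameter at most $4\rho$, and hence at most $\sigma$ by Condition 3. Lemma 11(b) and Condition 1 give $\sum_o\varphi(e_o)<1$, which implies $\sum_oe_o<z$. By Lemma 11(a), $J\le z\sigma^2=\delta F_{t+1}$. By Lemma 11(c) and (4), the inliers cost at most $38\delta F_{t+1}$ under $S'$.

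*Noise.* Call a noise point of $U_{t+1}$ *exceptional* if it is critical, or if its center in $S$ serves at most $z2^{-L}$ noise points of $U_{t+1}$. The number of exceptional points is at most
$$z/\sqrt T+kz/T^2\le2z/\sqrt T.$$
Each costs at most $9\rho^2$, for a total of at most $1152F_t/\sqrt T$.

We claim that every other noise point $x\in U_{t+1}$ is within $2\sigma$ of $S'$. Let $s$ be the center that serves $x$.

If $O_s\ne\emptyset$, then $d(x,c(s))\le3\rho$. By (7), some $o\in O$ is within $\sigma$ of $x$. Then $d(o,c(s))\le4\rho$, so Condition 3 gives $d(o,c(s))\le\sigma$. Hence $d(x,c(s))\le2\sigma$.

If $O_s=\emptyset$, then $s$ has moved to a non-critical noise point $x'$ that it serves. More than $z2^{-L}$ noise points are within $2\rho$ of both $x$ and $x'$, so (8) applies to both. The balls of radius $\sigma$ around $x$ and $x'$ lie inside both of the balls of radius $6\rho$ around them. If the two small balls were disjoint, we would have
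$$\nu_x(\sigma)+\nu_{x'}(\sigma)\le\min\{\nu_x(6\rho),\nu_{x'}(6\rho)\},$$
contrary to (8). So $d(x,x')\le2\sigma$, which proves the claim.

The noise points that are not exceptional therefore cost at most $4z\sigma^2=4\delta F_{t+1}$. By Proposition 7(i),
$$F_{t+1}/\gamma\le42\delta F_{t+1}+1152F_t/\sqrt T.$$
Since $42\delta\le1/(2\gamma)$, the lemma follows. □

### 5.5 The final step

PROOF OF THEOREM 3. In Lemma 10, take $W$ to be the least power of two with $W\ge10240\gamma A$. By Lemma 14, the number of rounds that are not regular is then at most
$$T/4+O\big(k+\sqrt T\log (2T)\big).$$
So there is a constant $\beta_0\ge 1$ such that, if $T\ge\beta_0k$, at least $T/2$ rounds are regular and $2304\gamma/\sqrt T\le T^{-1/4}$.

In that case, since the cost never increases, Lemma 15 gives
$$T^{T/8}\le F_1/F_{T+1}\le n\Delta^2 .$$
Hence $T=O(\ell(n\Delta))$. We have shown that $F_{T+1}\ge\mathrm{OPT}/\delta$ forces $T<\beta(k+\ell(n\Delta))$ for a suitable constant $\beta$. □

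## 6. OTHER RELATED WORK

Charikar et al. [1] introduced clustering with outliers to the study of approximation algorithms. Krishnaswamy, Li, and Sandeep [11] gave a $(53.002+\epsilon)$-approximation for $k$-means with exactly $k$ centers and $z$ outliers. A recent preprint of Jiang [8] gives a combinatorial $(9+\epsilon)$-approximation. Grunau and Rozhoň [4] obtain an $O(1/\epsilon)$-approximation with $(1+\epsilon)z$ outliers by sampling-based local search on a truncated cost function. These algorithms do not repeatedly delete the farthest points, so our lower bounds do not apply to them. Corollary 4 does not improve on their guarantees.

The work closest to ours is that of Wang et al. [12]. For Euclidean $k$-means, they show that the method of [6] achieves ratio $25+\epsilon$ with $O(\frac k\epsilon z\log(n\Delta))$ discarded points. With larger swaps, they achieve ratio $9+\epsilon$ at the price of another factor of $k$. Friggstad et al. [3] show that multi-swap local search with exact budgets has an unbounded locality gap, and that $(1+\epsilon)k$ centers restore a constant ratio.

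Im et al. [7] remove noise in a single preprocessing step and discard $O(kz)$ points. Jiang and Zhou [9] discard exactly $z$ points when all optimal clusters are sufficiently large. Chawla and Gionis [2] alternate Lloyd steps with trimming, but choose the outliers afresh in every iteration.

The reassignment bound (1), and the idea of swapping out centers that are nearest to no optimal center, come from [5, 10]. The count for Condition 3 in Lemma 14 is a form of the folklore fact that $k$ points determine only $O(k)$ distance scales.

## 7. CONCLUSIONS

For LS-Outlier, the gap left open in [6] can be narrowed but cannot be closed. With its original stopping rule, the algorithm discards $\Theta(\frac k\epsilon z\log(n\Delta))$ points in the worst case. With the best stopping rule, it needs $\Theta(z(k+\ell(n\Delta)))$ points to reach a constant ratio, for $k$ and $z$ in the range of Theorem 2.

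Our lower bound leaves three cases open. The first is $z<k+\ell(n\Delta)$, where there may be too little noise to cause the full delay. The second is a random choice of initial centers. The third is a rule that may discard fewer than $z$ points in a round. The instances of Lemmas 5 and 6 force many rounds, but they do not force those rounds to remove many points.
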